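\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcP}{\mathcal P}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcY}{\mathcal Y}
\newcommand{\PrM}{\mathfrak P}
\newcommand{\vecv}{\mathbf v}
\newcommand{\ett}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}

\begin{document}

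\title{A Short Proof of the Value Theorem for Impulse Control\\ Under Nonlinear Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Perninge's non-Markovian zero-sum game, in which one player applies an impulse control and an adversary picks the law of the path. We work under the original hypotheses, with a few amendments to their printed form. In particular, costs are bounded, every intervention costs at least a fixed positive amount, the admissible laws are stable under conditioning and pasting, and the data satisfy uniform continuity conditions. We give a short proof that the game has a value, and that the value is uniformly continuous and obeys the dynamic programming principle, with stopping allowed from the last prescribed intervention onwards. The adversary simply keeps the upper value close to a submartingale and starts afresh after each intervention. No discrete game is solved and no result on optimal stopping is quoted.

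We also recover uniqueness among bounded, uniformly continuous solutions, an optimal impulse control and, when the sets of laws are weakly compact, a saddle-point.
\end{abstract}

\section{Introduction}
In the game studied by Perninge \cite{P}, a controller chooses an impulse control $u=(\tau_j,\beta_j)_{j=1}^N$ and an adversary chooses the law of a continuous path from a possibly non-dominated set $\mcP(u)$. The controller pays
\[
J(u)=\varphi(u)+\sum_{j=1}^N c\big((\tau_i,\beta_i)_{i=1}^j\big).
\]
The main result of \cite{P} (Theorems 4.6 and 3.2 there) is that
\begin{equation}\label{eq:game}
\inf_{u\in\mcU}\ \sup_{\Prob\in\mcP(u)}\E^\Prob[J(u)]=\sup_{S\in\mcP^S}\ \inf_{u\in\mcU}\E^{S(u)}[J(u)],
\end{equation}
where $\mcP^S$ is the set of non-anticipative strategies, that the same holds from every starting position, and that the value is uniformly continuous and satisfies a dynamic programming principle (DPP). We give a shorter proof. Our Assumptions \ref{ass:P}--\ref{ass:osc} are the boundedness, stability and continuity hypotheses of \cite{P}, amended as listed in Remark~\ref{rem:source}. The printed DPP needs a correction when the starting position prescribes interventions in the future; see Remark~\ref{rem:future}.

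The proof rests on two inequalities for the upper value $Y^\vecv_t$ at time $t$ after the interventions $\vecv$:
\[
Y^\vecv_t\le Y^{\vecv\circ(t,b)}_t+c(\vecv\circ(t,b)),\qquad\qquad Y^\vecv_t\le\mcE^\vecv_t[Y^\vecv_s]\quad(t\le s).
\]
They express that the controller is free to intervene and free to wait. By the second, the adversary has a law under which $Y^\vecv$ loses almost nothing in the mean up to \emph{any} stopping time. She follows this law until the controller intervenes, and then picks a new one. By the first inequality, the upper value plus the costs paid so far does not drop at an intervention. This sum starts at the left-hand side of \eqref{eq:game} and ends at $J(u)$, which proves \eqref{eq:game}.

Three parts of the original argument become unnecessary. First, \cite{P} obtains the DPP by induction on the number of impulses, using at each step the optimal stopping theorem of \cite{NZ} and a selection lemma for the impulse size. Here the DPP follows in a few lines from the law just described. Second, \cite{P} proves \eqref{eq:game} by truncating the lower value, discretizing times and impulses, solving the discrete game by a double induction and taking two limits. We need no auxiliary game and no estimate on the lower value. Third, the saddle-point in \cite{P} relies on approximating hitting times by continuous random variables, following \cite{ETZ}. We intersect a decreasing sequence of compact sets, and need only one of the two compactness hypotheses of \cite{P}.

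Apart from basic facts about the canonical space, we quote only the Jankov--von Neumann and Kolmogorov extension theorems. Our longest argument, Lemma~\ref{lem:strategy}, checks that restarting defines a non-anticipative response to \emph{every} control. The definition of the lower value requires this, although the proof of \eqref{eq:game} in \cite{P} constructs responses only to grid-valued controls. We do not revisit the application to stochastic differential equations in \cite[Section 6]{P}.

\medskip
\textbf{Related literature} The framework goes back to Nutz and van Handel \cite{NvH}. Games with a single stopping time were solved by Nutz and Zhang \cite{NZ} and by Bayraktar and Yao \cite{BY}, and in the dominated case by the martingale method of Karatzas and Zamfirescu \cite{KZ}. We keep, and reprove, four ingredients of the earlier proofs: the selection argument of \cite{NvH} (Lemma~\ref{lem:select}), the truncation estimate of \cite{P} (Lemma~\ref{lem:trunc}), and the gluing over a partition and the pasting along a time grid of \cite{NZ} (Lemmas~\ref{lem:wait} and~\ref{lem:good}). The later papers \cite{P25,P26a,P26b} treat related games for stochastic differential equations by control randomization. We know of no other proof for the abstract families of laws considered here.

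Letting one player preserve the value defined by the other is an old idea. It underlies the determinacy proof of Gale and Stewart \cite{GS} and the stable bridges of Krasovskii and Subbotin \cite{KS}; see also \cite{MO}. Non-anticipative selections have been obtained from the axiom of choice in deterministic games, for instance in \cite{CP}. The scaling in our uniqueness proof is a standard device for quasi-variational inequalities \cite{HJ,Ishii}.

\medskip
\textbf{Outline} Section~\ref{sec:prel} contains the setting. The DPP is proved in Section~\ref{sec:dpp} and the existence of the value in Section~\ref{sec:value}, which completes the main result. Section~\ref{sec:verif} adds uniqueness and optimal play.

\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
Fix a horizon $T>0$ and a non-empty compact set $U\subset\R^d$.
\begin{itemize}
\item $\Omega$ is the space of continuous paths $\omega:[0,T]\to\R^d$ with $\omega_0=0$. Its canonical process is $B$ and its raw filtration is $(\mcF_t)$. We put $\|\omega\|_t:=\sup_{s\le t}|\omega_s|$, $\Lambda:=[0,T]\times\Omega$ and $\Omega^{t,\omega}:=\{x\in\Omega:x=\omega\text{ on }[0,t]\}$.

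\item $\mcT_t$ is the set of stopping times with values in $[t,T]$, and $\mcT:=\mcT_0$. We use Galmarino's test freely: a Borel map $\tau:\Omega\to[0,T]$ is a stopping time if and only if it is constant on each set $\Omega^{\tau(\omega),\omega}$, and $\mcF_\tau$ is then generated by $B_{\cdot\wedge\tau}$. We write
\[
\osc(\tau,h):=\sup\{|B_s-B_\tau|:\tau\le s\le(\tau+h)\wedge T\}.
\]

\item $\PrM(\Omega)$ is the space of probability measures on $\Omega$ with the weak topology. The regular conditional law of $\Prob$ given $\mcF_\tau$ is $x\mapsto\Prob^x_\tau$; it is carried by $\Omega^{\tau(x),x}$.

\item $D^\kappa$ is the set of lists $\vecv=(t_j,b_j)_{j=1}^\kappa$ with $0=:t_0\le t_1\le\dots\le t_\kappa\le T$ and $b_j\in U$, and $\mcD$ is the disjoint union of the $D^\kappa$, $\kappa\ge0$. The list $\vecv\circ\vecv'$ is $\vecv$ followed by $\vecv'$, with each time $t'_j$ replaced by $t'_j\vee t_\kappa$.

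\item A control $u\in\mcU$ is a random list $(\tau_j,\beta_j)_{j=1}^N$. Here $\tau_1\le\tau_2\le\cdots$ belong to $\mcT$, $\beta_j$ is $U$-valued and $\mcF_{\tau_j}$-measurable, and $N\le\infty$ is the number of $j$ with $\tau_j<T$. We set $[u]_k:=(\tau_j,\beta_j)_{j=1}^{N\wedge k}$. In $\mcU_t$, $\mcU^k$ and $\mcU^k_t$, the subscript means $\tau_1\ge t$ and the superscript means $N\le k$. Controls in $\bigcup_k\mcU^k$ are called \emph{bounded}.

\item Two controls \emph{agree before} $\tau$ if they list the same interventions at times strictly less than $\tau$. When $\vecv$ or $\vecv\circ u$ is used as a control, entries dated $T$ are ignored.

\item A modulus is a non-decreasing function $\rho:\R_+\to\R_+$ with $\rho(0+)=0$. A map on $\Lambda\times\mcD$ is \emph{uniformly continuous} if it has a modulus on each $\Lambda\times D^\kappa$ with respect to
\begin{align*}
\mathbf d_\kappa[(t,\omega,\vecv),(t',\omega',\vecv')]&:=|t-t'|+|\vecv-\vecv'|+\|\omega_{\cdot\wedge t}-\omega'_{\cdot\wedge t'}\|_T\\
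&\qquad+\sum_{j=1}^\kappa\|\omega_{\cdot\wedge t_j\wedge t}-\omega'_{\cdot\wedge t'_j\wedge t'}\|_T .
\end{align*}
Such a map is continuous in the product topology and adapted.
\end{itemize}

For each $(t,\omega)\in\Lambda$ and $u\in\mcU$ we are given a non-empty set $\mcP(t,\omega,u)$ of laws carried by $\Omega^{t,\omega}$, which depends on $\omega$ only through $\omega|_{[0,t]}$. We write $\mcP(\tau,\omega,u):=\mcP(\tau(\omega),\omega,u)$ and $\mcP(u):=\mcP(0,\omega,u)$. For Borel $f:\Omega\to(-\infty,\infty]$ bounded from below, we put
\[
\mcE^u_\tau[f](\omega):=\sup_{\Prob\in\mcP(\tau,\omega,u)}\E^\Prob[f].
\]

\begin{defn}
A \emph{strategy} at $(t,\omega)$ is a map $S$ on $\mcU$ with $S(u)\in\mcP(t,\omega,u)$ that is non-anticipative: $S(u)=S(w)$ on $\mcF_\tau$ whenever $u$ and $w$ agree before $\tau\in\mcT$. The set of these strategies is $\mcP^S(t,\omega)$, or $\mcP^S$ if $t=0$.
\end{defn}

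The costs are Borel functions $\varphi,c:\Omega\times\mcD\to\R$, whose path argument is usually suppressed. The cost of following $\vecv$ by $u$, and its worst-case expectation, are
\[
J^\vecv(u):=\varphi(\vecv\circ u)+\sum_{j=1}^Nc(\vecv\circ[u]_j),\qquad R^\vecv_t(u):=\mcE_t^{\vecv\circ u}[J^\vecv(u)],
\]
with $J^\vecv(u):=\infty$ on $[N=\infty]$. We write $J$ for $J^\emptyset$.

\subsection{Assumptions}
The following four assumptions are in force throughout.

\begin{ass}\label{ass:P}
Let $(t,\omega)\in\Lambda$, $u\in\mcU$, $\tau\in\mcT_t$ and $\Prob\in\mcP(t,\omega,u)$.
\begin{enumerate}[(a)]
\item The set $\{(x,\Q):\Q\in\mcP(\tau,x,u)\}$ is analytic in $\Omega\times\PrM(\Omega)$.
\item $\Prob^x_\tau\in\mcP(\tau,x,u)$ for $\Prob$-a.e.\ $x$.
\item If $\nu$ is an $\mcF_\tau$-measurable kernel with $\nu(x)\in\mcP(\tau,x,u)$ for $\Prob$-a.e.\ $x$, then $\int\nu\,d\Prob\in\mcP(t,\omega,u)$.
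\item If $u$ and $w\in\mcU$ agree before $\tau$ on $\Omega^{t,\omega}$, then some element of $\mcP(t,\omega,w)$ equals $\Prob$ on $\mcF_\tau$.
\item A law belongs to $\mcP(t,\omega,u)$ if, for each $k\geq 1$, it equals some element of $\mcP(t,\omega,[u]_k)$ on $\mcF_{\tau_k\vee t}$.
\end{enumerate}
\end{ass}

We refer to these conditions simply as (a)--(e). The law in (c) equals $\Prob$ on $\mcF_\tau$ and has conditional law $\nu$. Taking $\tau=T$ in (d) gives \emph{locality}: $\mcP(t,\omega,u)$ depends only on the restriction of $u$ to $\Omega^{t,\omega}$. In particular,
\begin{equation}\label{eq:local}
\mcP(s,x,u)=\mcP(s,x,u(x))\qquad\text{if }u\in\mcU^k\text{ and }s\ge\tau_k(x).
\end{equation}

\begin{ass}\label{ass:cost}
There are constants $C_0,\delta>0$ with $|\varphi|\le C_0$ and $\delta\le c\le C_0$. For each $\kappa$ there is a modulus $\rho$ such that
\[
|c(\omega,\vecv)-c(\omega',\vecv')|\le\rho\big(\mathbf d_\kappa[(t_\kappa,\omega,\vecv),(t'_\kappa,\omega',\vecv')]\big)
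\]
on $\Omega\times D^\kappa$. For all $\vecv\in\mcD$ and $b\in U$,
\begin{equation}\label{eq:end}
\varphi(\vecv)\le\varphi(\vecv\circ(T,b))+c(\vecv\circ(T,b)).
\end{equation}
\end{ass}

\begin{ass}\label{ass:move}
For all $\kappa,k\ge0$ there is a modulus $\rho_{\kappa,k}$ with the following property. Given $(t,\omega')\in\Lambda$, $\vecv,\vecv'\in D^\kappa$ and $u\in\mcU^k_t$, there is $\hat u\in\mcU^k_t$ such that
\begin{equation}\label{eq:move}
R^\vecv_t(\hat u)(\omega)\le R^{\vecv'}_t(u)(\omega')+\rho_{\kappa,k}\big(\mathbf d_\kappa[(t,\omega,\vecv),(t,\omega',\vecv')]\big)\qquad\text{for all }\omega\in\Omega.
\end{equation}
\end{ass}

\begin{ass}\label{ass:osc}
For each bounded modulus $\rho$ we have $\E^\Prob[\rho(h+\osc(\tau,h))]\to0$ as $h\downarrow0$, uniformly over $(t,\omega)\in\Lambda$, $\tau\in\mcT_t$, bounded controls $u$ and $\Prob\in\mcP(t,\omega,u)$.
\end{ass}

\begin{rem}\label{rem:source}
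These are Assumptions 2.4--2.6, 2.8 and 2.9 of \cite{P}, without the parts that we do not use. We record the law of the whole path on $[0,T]$ instead of the law of its increments after $t$. Our form of (d) follows from the original on replacing $\tau$ by $t$ outside $\Omega^{t,\omega}$. The control $\hat u$ is the diagonal $\omega\mapsto u_\omega(\omega)$ of the measurable family postulated there. The printed text has to be amended in four places.
\begin{enumerate}[(i)]
\item The term $|t-t'|$ is missing from $\mathbf d_\kappa$. Adding it does not affect the hypotheses.
\item Assumption 2.9 has $|B_s|$ for $|B_s-B_\tau|$. The printed version implies ours.
\item In Assumption 2.8 the two expectations appear in the opposite order. The direction \eqref{eq:move} is the one that \cite{P} actually uses, in Step~1 of the proof of Lemma~3.8. Its prototype, \cite[Assumption 3.2]{NZ}, is two-sided.
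\item Assumption 2.4, which consists of non-emptiness and (e), is displayed for $t=0$ only. We read it at every starting point, since otherwise there need be no strategy at that point. Condition (e) is used only at the point where the game starts, so its printed form suffices for \eqref{eq:game}.
\end{enumerate}
\end{rem}

\subsection{Measurable selection and the tower property}
The Jankov--von Neumann theorem \cite[Proposition 7.49]{BS} states that an analytic subset of a product of two Polish spaces contains the graph of a universally measurable map defined on its projection. As in \cite{NvH}, it has the following consequences.

\begin{lem}\label{lem:select}
Let $u\in\mcU$ and $\tau\in\mcT_t$.
\begin{enumerate}[(i)]
\item Let $\Gamma\subset\Omega\times\PrM(\Omega)$ be Borel. Suppose that each section $\Gamma(x)$ depends only on $x_{\cdot\wedge\tau(x)}$ and meets $\mcP(\tau,x,u)$. Then for any $\Prob\in\PrM(\Omega)$ there is an $\mcF_\tau$-measurable kernel $\nu$ with $\nu(x)\in\Gamma(x)\cap\mcP(\tau,x,u)$ for $\Prob$-a.e.\ $x$.
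\item Let $f$ be Borel and bounded from below, and let $g$ be bounded and $\mcF_\tau$-measurable. If $\mcE^u_\tau[f]\le g$ on $\Omega$, then $\mcE^u_t[f]\le\mcE^u_t[g]$. The same holds with both inequalities reversed.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By (a), there is a universally measurable selector of $x\mapsto\Gamma(x)\cap\mcP(\tau,x,u)$. Take a Borel map $\gamma$ that equals it a.e.\ for the $\Prob$-law of $B_{\cdot\wedge\tau}$, and put $\nu:=\gamma(B_{\cdot\wedge\tau})$.

(ii) The first claim follows from (b) by conditioning. For the second, take $\Prob\in\mcP(t,\omega,u)$ and apply (i) to $\Gamma(x):=\{\Q:\E^\Q[f]\ge g(x)-\eps\}$. By (c), $\mcE^u_t[f](\omega)\ge\E^\Prob[g]-\eps$.
\end{proof}

\section{The dynamic programming principle}\label{sec:dpp}
For $(t,\omega)\in\Lambda$ and $\vecv\in D^\kappa$, the upper and lower values are
\[
Y^\vecv_t(\omega):=\inf_{u\in\mcU_t}R^\vecv_t(u)(\omega),\qquad
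Z^\vecv_t(\omega):=\sup_{S\in\mcP^S(t,\omega)}\ \inf_{u\in\mcU_t}\E^{S(\vecv\circ u)}[J^\vecv(u)].
\]
Clearly $Z\le Y$, $|Y|\le C_0$ and $Y^\vecv_T=\varphi(\vecv)$. Replacing each $\tau_j$ by $\tau_j\vee t_\kappa$ leaves the control $\vecv\circ u$ unchanged and does not raise the cost (use \eqref{eq:end} if $t_\kappa=T$). So \emph{a control appended to $\vecv$ will always satisfy $\tau_1\ge t_\kappa$}. For $s\ge t_\kappa$, the value of an immediate intervention is
\[
M^\vecv_s:=\inf_{b\in U}\big\{Y_s^{\vecv\circ(s,b)}+c(\vecv\circ(s,b))\big\}.
\]

\begin{thm}\label{thm:dpp}
Under Assumptions \ref{ass:P}--\ref{ass:osc}, $Y$ is bounded and uniformly continuous, and for all $(t,\omega)\in\Lambda$, $\kappa\geq 0$ and $\vecv\in D^\kappa$,
\begin{equation}\label{eq:dpp}
Y^\vecv_t(\omega)=\inf_{\tau\in\mcT_{t\vee t_\kappa}}\mcE^\vecv_t\big[\ett_{[\tau=T]}\varphi(\vecv)+\ett_{[\tau<T]}M^\vecv_\tau\big](\omega).
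\end{equation}
\end{thm}

Only the restriction of $\tau$ to $\Omega^{t,\omega}$ matters in \eqref{eq:dpp}. One may therefore also require, as in \cite{P}, that $\tau$ not depend on the path up to time $t$.

Two inequalities follow directly from the definition of $Y$. Starting a control with $(s,b)$, or using \eqref{eq:end} if $s=T$, gives
\begin{equation}\label{eq:jump}
Y^\vecv_s\le M^\vecv_s\qquad\text{for }s\ge t_\kappa.
\end{equation}
Next, let $u$ be a control, and let $x$ be a path on which $j\le N$ and $\tau_j\le s\le\tau_{j+1}$ (for $j=0$, just $s\le\tau_1$). On $\Omega^{s,x}$ the first $j$ interventions and their costs are constant, and the remaining ones coincide with a control in $\mcU_s$. By locality,
\begin{equation}\label{eq:restart}
R^\vecv_s(u)\ge\sum_{i=1}^jc(\vecv\circ[u]_i)+Y_s^{\vecv\circ[u]_j}\qquad\text{at }x.
\end{equation}

The proof of the theorem takes four lemmata. In the first, which is the truncation estimate of \cite{P}, we let $Y^{\vecv,k}_t:=\inf_{u\in\mcU^k_t}R^\vecv_t(u)$.

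\begin{lem}\label{lem:trunc}
We have $0\le Y^{\vecv,k}_t-Y^\vecv_t\le4C_0^2/(\delta(k+1))$. Consequently, on each $\Omega\times D^\kappa$ the map $(\omega,\vecv)\mapsto Y^\vecv_t(\omega)$ has a bounded modulus for $\mathbf d_\kappa$ that does not depend on $t$.
\end{lem}

\begin{proof}
In the definition of $Y^\vecv_t(\omega)$ it suffices to consider $u$ with $R^\vecv_t(u)(\omega)\le C_0$. Let $\Prob\in\mcP(t,\omega,\vecv\circ[u]_k)$. By (d), some $\Q\in\mcP(t,\omega,\vecv\circ u)$ equals $\Prob$ on $\mcF_{\tau_{k+1}}$. The first $k$ intervention costs and $\ett_{[N\le k]}\varphi(\vecv\circ[u]_k)$ are measurable for this $\sigma$-field, so
\[
\E^\Prob[J^\vecv([u]_k)]\le\E^\Q[J^\vecv(u)]+2C_0\Q[N>k].
\]
Since $\delta(k+1)\Q[N>k]\le\E^\Q[J^\vecv(u)]+C_0\le2C_0$, the estimate follows. By \eqref{eq:move}, $Y^{\cdot,k}_t$ has the modulus $\rho_{\kappa,k}$ for every $t$. Uniform convergence gives the last claim.
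\end{proof}

\begin{lem}\label{lem:wait}
If $t\le s\le T$, then $Y^\vecv_t\le\mcE^\vecv_t[Y^\vecv_s]$.
\end{lem}

\begin{proof}
Given $\eps>0$, choose $k$ with $Y^{\vecv,k}_s\le Y^\vecv_s+\eps$. By separability, $\Omega$ has a countable partition into sets $A_i\in\mcF_s$ such that, at time $s$ and for $\vecv'=\vecv$, the last term of \eqref{eq:move} is at most $\eps$ when $\omega,\omega'\in A_i$. Pick $\omega^i\in A_i$ and an $\eps$-optimal control for $Y^{\vecv,k}_s(\omega^i)$, and let $\hat u^i\in\mcU^k_s$ be the control that Assumption~\ref{ass:move} associates with it. Let $u:=\hat u^i$ on $A_i$. Then $u\in\mcU^k_s$ and, by locality,
\[
R^\vecv_s(u)(x)\le Y^{\vecv,k}_s(\omega^i)+2\eps\le Y^{\vecv,k}_s(x)+3\eps\le Y^\vecv_s(x)+4\eps\qquad\text{for }x\in A_i.
\]
As $\vecv\circ u$ and $\vecv$ agree before $s$, Lemma~\ref{lem:select}(ii) and (d) give $Y^\vecv_t\le R^\vecv_t(u)\le\mcE^\vecv_t[Y^\vecv_s]+4\eps$.
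\end{proof}

\begin{lem}\label{lem:cont}
$Y$ is uniformly continuous.
\end{lem}

\begin{proof}
Fix $\kappa$, and let $s=t+h\le T$ and $\bar\omega:=\omega_{\cdot\wedge t}$. Since
\[
\mathbf d_\kappa[(s,\bar\omega,\vecv),(s,\omega',\vecv')]\le\mathbf d_\kappa[(t,\omega,\vecv),(s,\omega',\vecv')],
\]
Lemma~\ref{lem:trunc} reduces the claim to $Y^\vecv_t(\omega)=Y^\vecv_s(\bar\omega)+o(1)$ as $h\downarrow0$, uniformly on $\Lambda\times D^\kappa$. On $\Omega^{t,\omega}$ we have $\|B-\bar\omega\|_s=\osc(t,h)$. Hence, by Lemma~\ref{lem:trunc} and Assumption~\ref{ass:osc},
\begin{equation}\label{eq:short}
\mcE^w_t[Y^\vecv_s](\omega)=Y^\vecv_s(\bar\omega)+o(1),\qquad\text{uniformly over bounded controls }w.
\end{equation}
With Lemma~\ref{lem:wait}, this gives $Y^\vecv_t(\omega)\le Y^\vecv_s(\bar\omega)+o(1)$.

For the other direction, fix $k$ and let $u\in\mcU^k_t$. On each path apply \eqref{eq:restart}, with $j$ the number of interventions of $u$ before $s$. On the right-hand side, change the dates of these $j$ interventions to $s$. This moves the argument of each term by at most $(k+1)(h+2\osc(t,h))$, and the new sum is at least $Y^\vecv_s$ by $j$ applications of \eqref{eq:jump}. Assumption~\ref{ass:cost} and Lemma~\ref{lem:trunc} thus give
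\[
R^\vecv_s(u)\ge Y^\vecv_s-\rho(h+\osc(t,h))
\]
for a bounded modulus $\rho$ depending only on $\kappa$ and $k$. By Lemma~\ref{lem:select}(ii), Assumption~\ref{ass:osc} and \eqref{eq:short}, we get $Y^{\vecv,k}_t(\omega)\ge Y^\vecv_s(\bar\omega)-o(1)$ for each fixed $k$. Lemma~\ref{lem:trunc} completes the proof.
\end{proof}

As $U$ is compact, it follows that $M^\vecv$ is continuous and adapted on $[t_\kappa,T]\times\Omega$. We now introduce the laws that the adversary will use.

\begin{defn}
For $n\ge1$ put $s_i:=i2^{-n}T$. Let $K_n$ be the set of $(t,\vecv,\Prob)\in[0,T]\times\mcD\times\PrM(\Omega)$ such that
\begin{equation}\label{eq:sub}
\E^\Prob\big[f\cdot(Y^\vecv_{s_{i+1}\vee t}-Y^\vecv_{s_i\vee t})\big]\ge-4^{-n}
\end{equation}
for all $0\le i<2^n$ and all $\mcF_{s_i}$-measurable $f:\Omega\to[0,1]$. Let
\[
\mcG_n(t,\omega,\vecv):=\{\Prob\in\mcP(t,\omega,\vecv):(t,\vecv,\Prob)\in K_n\}.
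\]
\end{defn}

By density in $L^1(\Prob)$, it is enough to test \eqref{eq:sub} with continuous $f$. Since $Y$ is bounded and continuous, $K_n$ is therefore closed.

\begin{lem}\label{lem:good}
The sets $\mcG_n(t,\omega,\vecv)$ are non-empty. For each $\kappa$ there are numbers $\eps_\kappa(n)$, tending to $0$ as $n\to\infty$, such that
\begin{equation}\label{eq:good}
Y^\vecv_t(\omega)\le\E^\Prob[Y^\vecv_\tau]+\eps_\kappa(n)
\end{equation}
for all $(t,\omega,\vecv)\in\Lambda\times D^\kappa$, $\Prob\in\mcG_n(t,\omega,\vecv)$ and $\tau\in\mcT_t$.
\end{lem}

\begin{proof}
Start from any law in $\mcP(t,\omega,\vecv)$. For $i=0,\dots,2^n-1$ in turn, use (c) to paste onto the current law, at time $s_i\vee t$, a kernel $\nu$ with
\[
\E^{\nu(x)}[Y^\vecv_{s_{i+1}\vee t}]\ge Y^\vecv_{s_i\vee t}(x)-4^{-n}\qquad\text{for a.e.\ }x.
\]
Lemmas~\ref{lem:wait} and~\ref{lem:select}(i) provide such a kernel. Later steps do not change the law on $\mcF_{s_{i+1}\vee t}$, so the final law satisfies \eqref{eq:sub}.

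For \eqref{eq:good}, let $\bar\tau$ be the first grid point $s_i\ge\tau$. Summing \eqref{eq:sub} over $i$ with $f=\ett_{[\tau>s_i]}$ gives $\E^\Prob[Y^\vecv_{\bar\tau}]\ge Y^\vecv_t(\omega)-2^{-n}$. By Lemma~\ref{lem:cont} and Assumption~\ref{ass:osc}, $\E^\Prob|Y^\vecv_{\bar\tau}-Y^\vecv_\tau|\to0$ uniformly as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dpp}]
Only \eqref{eq:dpp} remains. By \eqref{eq:jump}, its integrand is at least $Y^\vecv_\tau$, so Lemma~\ref{lem:good} gives ``$\le$''.

Now let $u\in\mcU_{t\vee t_\kappa}$ and $\sigma\in\mcT_t$. Apply \eqref{eq:restart} at time $\tau_1\wedge\sigma$, with $j=1$ on $[\tau_1<\sigma]$ and $j=0$ elsewhere. Since $\vecv\circ u$ and $\vecv$ agree before that time, Lemma~\ref{lem:select}(ii) and (d) yield
\begin{equation}\label{eq:first}
R^\vecv_t(u)\ge\mcE^\vecv_t\big[\ett_{[\tau_1\ge\sigma]}Y^\vecv_\sigma+\ett_{[\tau_1<\sigma]}M^\vecv_{\tau_1}\big].
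\end{equation}
The case $\sigma=T$ gives ``$\ge$''.
\end{proof}

\begin{rem}\label{rem:future}
For $t_\kappa\le t$, \eqref{eq:dpp} is the formula of \cite[Theorem 3.2]{P}. For $t_\kappa>t$, that formula also admits $\tau<t_\kappa$. It is then false in general, because the minimization over $b$ sees the future cost $c(\vecv\circ(t_\kappa,b))$.

For an example, let $d=1$, $T=2$ and $U=\{-1,1\}$. Admit all laws under which $B$ continues as a Brownian motion up to $\lim_k\tau_k$. For lists of length at least two, put $\xi:=2+b_2\sin\omega_{t_2}$ and $\varphi:=-(2-t_2)\xi$; otherwise put $\varphi:=0$. Let $c:=\xi$ for lists of length two and $c:=2$ for all others. If $\vecv$ is the single intervention $(1,1)$, then $J^\vecv(u)\ge0=J^\vecv(\emptyset)$, so $Y^\vecv_0=0$. But $Y_0^{\vecv\circ(0,b)}=-2$, so $\tau=0$ would give the value $-\E|\sin B_1|<0$.
\end{rem}

\section{Existence of the value}\label{sec:value}
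At the $k$th intervention the adversary will switch to a law from $\mcG_{n_k}$. If the graph of $(t,\omega,\vecv)\mapsto\mcP(t,\omega,\vecv)$ were analytic, a single measurable selector would do this for all controls at once. Condition (a) concerns one control at a time, so we go through the controls in order and reuse earlier choices wherever two controls coincide.

\begin{lem}\label{lem:strategy}
Let $(t,\omega)\in\Lambda$, $\vecv\in D^\kappa$ and $\Prob\in\mcP(t,\omega,\vecv)$, and let $(n_k)_{k>\kappa}$ be positive integers. There is $S\in\mcP^S(t,\omega)$ such that $S(\vecv)=\Prob$ and, for all $k>\kappa$ and $u\in\mcU^k$, with $\theta_k:=\tau_k\vee t$,
\begin{equation}\label{eq:S}
S(u)^x_{\theta_k}\in\mcG_{n_k}(\theta_k(x),x,u(x))\qquad\text{for $S(u)$-a.e.\ }x.
\end{equation}
\end{lem}

\begin{proof}
On $\Omega^{t,\omega}$, a stopping time $\tau$ is either a constant below $t$ or equal to $\tau\vee t$. Thus (d) holds for every $\tau\in\mcT$, and laws carried by $\Omega^{t,\omega}$ that agree on $\mcF_\tau$ agree on $\mcF_{\tau\vee t}$. For $k\le\kappa$ let $\mcG_{n_k}$ stand for $\mcP$, so that \eqref{eq:S} is automatic by (b) and \eqref{eq:local}. Note also that \eqref{eq:S} is trivial where $\theta_k=T$.

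\medskip
\textbf{Step 1.} We define $S(u)\in\mcP(t,\omega,u)$ for bounded controls so that \eqref{eq:S} holds and
\begin{gather}
S(u)=S([u]_{k-1})\text{ on }\mcF_{\theta_k}\text{ for all }k\ge1,\label{eq:A}\\
S(u)\text{ and }S(w)\text{ have the same restriction to the event }[u=w].\label{eq:B}
\end{gather}
Put $S(\vecv):=\Prob$, and use (d) to choose $S([\vecv]_{\kappa-1}),\dots,S(\emptyset)$ in accordance with \eqref{eq:A}. Well-order the bounded controls, with these deterministic ones first and the others in order of increasing $\sup N$. We continue by transfinite recursion.

Let $u\in\mcU^k\setminus\mcU^{k-1}$ be the next control, and put $\Q:=S([u]_{k-1})$. Only predecessors $w\in\mcU^k$ can coincide with $u$ on some path. For such $w$, the event $A_w:=[u=w]$ belongs to $\mcF_{\theta_k}$, and on it the two controls have the same $k$th time and the same truncations. So \eqref{eq:A} for $w$ and \eqref{eq:B} for the truncations give
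\begin{equation}\label{eq:past}
S(w)=\Q\quad\text{on the $\mcF_{\theta_k}$-measurable subsets of }A_w.
\end{equation}
Let $\nu^w(x):=S(w)^x_{\theta_k}$. By \eqref{eq:S} for $w$ and \eqref{eq:past}, $\nu^w(x)$ lies in $G(x):=\mcG_{n_k}(\theta_k(x),x,u(x))$ for $\Q$-a.e.\ $x\in A_w$. By \eqref{eq:B}, $\nu^w=\nu^{w'}$ holds $\Q$-a.s.\ on $A_w\cap A_{w'}$.

Choose countably many of the sets $A_w$ whose union $A$ has the largest possible $\Q$-measure. Then $\Q[A_w\setminus A]=0$ for every $w$. On $A$, glue the corresponding kernels $\nu^w$ into an $\mcF_{\theta_k}$-measurable kernel $\nu$. Off $A$, select $\nu(x)\in G(x)$ for $\Q$-a.e.\ $x$ by Lemma~\ref{lem:select}(i). That lemma applies by \eqref{eq:local}, because $G(x)\neq\emptyset$ and the sets $K_n$ are Borel. Define
\[
S(u):=\int\nu\,d\Q .
\]
By (d), $\Q$ equals an element of $\mcP(t,\omega,u)$ on $\mcF_{\theta_k}$, so $S(u)\in\mcP(t,\omega,u)$ by (c). Properties \eqref{eq:S} and \eqref{eq:A} hold by construction. For every $w$ we have $\nu=\nu^w$ $\Q$-a.s.\ on $A_w$, which with \eqref{eq:past} gives \eqref{eq:B}.

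\medskip
\textbf{Step 2.} Let $u$ be unbounded and put $\Q_k:=S([u]_k)$. By \eqref{eq:A} and Kolmogorov's extension theorem, there are random paths $X^1,X^2,\dots$ such that $(X^1,\dots,X^k)$ has the $\Q_k$-law of $(B_{\cdot\wedge\theta_1},\dots,B_{\cdot\wedge\theta_k})$ for each $k$. The times $\eta_k:=\theta_k(X^k)$ increase a.s.\ to some $\eta\le T$. For $l>k$ and $h>0$,
\[
\E\big[1\wedge\|X^l-X^k\|_T\big]\le\Pr[\eta-\eta_k>h]+\E^{\Q_l}[1\wedge\osc(\theta_k,h)].
\]
By Assumption~\ref{ass:osc}, $X^k$ therefore converges in probability in $\Omega$. The limit $X$ satisfies $X_{\cdot\wedge\eta_k}=X^k$, hence $\theta_k(X)=\eta_k$, and it is constant after $\eta$. Let $S(u)$ be its law. Then $S(u)=\Q_k$ on $\mcF_{\theta_k}$ for all $k$. So \eqref{eq:A} holds for $u$, and $S(u)\in\mcP(t,\omega,u)$ by (e).

\medskip
\textbf{Step 3.} We check non-anticipativity. Let $u$ and $w$ agree before $\tau$, and suppose first that on each path only finitely many interventions precede $\tau$. Let $F\in\mcF_\tau$, and let $F_k$ be the part of $F$ where exactly $k$ of them do. Then $F_k\in\mcF_{\theta_{k+1}}$ for both controls, and $[u]_k=[w]_k$ on $F_k$. By \eqref{eq:A} and \eqref{eq:B},
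\[
S(u)[F_k]=S([u]_k)[F_k]=S([w]_k)[F_k]=S(w)[F_k].
\]
Summing over $k$ gives $S(u)[F]=S(w)[F]$.

In general, apply this to $\tau\wedge\tau_k$, which is the same for both controls. It shows that $B$ stopped at $(\tau\wedge\tau_k)\vee t$ has the same law under $S(u)$ and $S(w)$. Under each of these two laws, $B$ is constant after the corresponding time $\lim_k\theta_k$. So the stopped paths converge a.s.\ to $B_{\cdot\wedge(\tau\vee t)}$, and $S(u)=S(w)$ on $\mcF_\tau$.
\end{proof}

\begin{thm}\label{thm:value}
Under Assumptions \ref{ass:P}--\ref{ass:osc}, $Y=Z$ on $\Lambda\times\mcD$. In particular, \eqref{eq:game} holds and Theorem~\ref{thm:dpp} applies to $Z$.
\end{thm}

\begin{proof}
Fix $(t,\omega)\in\Lambda$, $\vecv\in D^\kappa$ and $\eps>0$. For $k\ge\kappa$ choose $n_k$ with $\eps_k(n_k)\le\eps2^{-k}$. Let $S$ be the strategy of Lemma~\ref{lem:strategy} for some $\Prob\in\mcG_{n_\kappa}(t,\omega,\vecv)$. Take any $u\in\mcU_{t\vee t_\kappa}$, write $\E$ for expectation under $S(\vecv\circ u)$, and put $\tau_0:=t$ and
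\begin{equation}\label{eq:VW}
V_j:=\sum_{i=1}^{j\wedge N}c(\vecv\circ[u]_i)+Y_{\tau_j}^{\vecv\circ[u]_j},\qquad
W_j:=\sum_{i=1}^{j\wedge N}c(\vecv\circ[u]_i)+Y_{\tau_{j+1}}^{\vecv\circ[u]_j}.
\end{equation}
We claim that
\[
\E[V_j]-\eps2^{-j}\le\E[W_j]\le\E[V_{j+1}]\qquad\text{for }j\ge0.
\]
The second inequality holds pathwise by \eqref{eq:jump}. In the first, both variables are $\mcF_{\tau_{j+1}}$-measurable, so by non-anticipativity we may compute under $S(\vecv\circ[u]_j)$. For $j=0$ it then follows from \eqref{eq:good}. For $j\ge1$, condition on $\mcF_{\tau_j}$. On $[\tau_j<T]$ apply \eqref{eq:S} with $k=\kappa+j$ and then \eqref{eq:good}; on $[\tau_j=T]$ we have $V_j=W_j$. This proves the claim.

Summing gives $Y^\vecv_t(\omega)\le\E[V_j]+2\eps$ for every $j$. We have $|V_j|\le J^\vecv(u)+2C_0$, and $V_j=J^\vecv(u)$ once $j>N$. If $\E[J^\vecv(u)]<\infty$, dominated convergence yields
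\[
Y^\vecv_t(\omega)\le\E^{S(\vecv\circ u)}[J^\vecv(u)]+2\eps,
\]
and otherwise this bound is trivial. As $u$ and $\eps$ were arbitrary, $Y\le Z$.
\end{proof}

\section{Uniqueness and verification}\label{sec:verif}
The results of \cite[Section 5]{P} now have short proofs as well.

\begin{prop}
Under Assumptions \ref{ass:P}--\ref{ass:osc}, $Y$ is the only bounded, uniformly continuous map $\mcY:\Lambda\times\mcD\to\R$ that solves \eqref{eq:dpp}, with $M$ formed from $\mcY$.
\end{prop}

\begin{proof}
Let $\mcY$ and $\mcY'$ be two such solutions, let $0<\lambda<1$, and put $m:=\sup_{\Lambda\times\mcD}(\lambda\mcY-\mcY')$, which is finite. We have
\[
\lambda\varphi\le\varphi+(1-\lambda)C_0,\qquad\lambda(\mcY+c)\le\mcY'+c+m-(1-\lambda)\delta.
\]
Multiplying the equation for $\mcY$ by $\lambda$ therefore gives $m\le\max\{(1-\lambda)C_0,\ m-(1-\lambda)\delta\}$. Hence $m\le(1-\lambda)C_0$. Letting $\lambda\uparrow1$ gives $\mcY\le\mcY'$, and the roles can be exchanged.
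\end{proof}

\begin{thm}\label{thm:saddle}
Let Assumptions \ref{ass:P}--\ref{ass:osc} hold. Define $u^*\in\mcU$ by $\tau^*_0:=0$ and
\[
\tau^*_j:=\inf\big\{s\ge\tau^*_{j-1}:Y_s^{[u^*]_{j-1}}=M_s^{[u^*]_{j-1}}\big\}\wedge T,
\]
where $\beta^*_j$ is any $\mcF_{\tau^*_j}$-measurable minimizer in the definition of $M^{[u^*]_{j-1}}_{\tau^*_j}$, for instance the lexicographically smallest one. Then $\mcE^{u^*}_0[J(u^*)]=Y^\emptyset_0$.

If, in addition, $\mcP(t,\omega,\vecv)$ is weakly compact for all $(t,\omega,\vecv)\in\Lambda\times\mcD$, then there is $S^*\in\mcP^S$ with
\begin{equation}\label{eq:saddle}
\mcE^{u^*}_0[J(u^*)]=\E^{S^*(u^*)}[J(u^*)]=\inf_{u\in\mcU}\E^{S^*(u)}[J(u)].
\end{equation}
\end{thm}

We need the first-contact property known from \cite[Theorem 3.4(i)]{NZ}. For our continuous obstacle it has a direct proof.

\begin{lem}\label{lem:contact}
Let $\vecv\in D^\kappa$, $t\ge t_\kappa$ and $\tau^*:=\inf\{s\ge t:Y^\vecv_s=M^\vecv_s\}\wedge T$. Then $\mcE^\vecv_t[Y^\vecv_{\tau^*}]\le Y^\vecv_t$.
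\end{lem}

\begin{proof}
We drop the superscript $\vecv$. For $r\ge t$ define the stopping time
\[
\sigma(r):=\inf\Big\{s\ge r:Y_s\ge\min_{r\le q\le s}M_q\Big\}\wedge T.
\]
By \eqref{eq:jump} and continuity, $Y_{\sigma(r)}\le M_q$ for all $q\in[r,\sigma(r)]$. So \eqref{eq:first} gives $\mcE_r[Y_{\sigma(r)}]\le Y_r$. Put $\sigma_0:=t$ and $\sigma_{m+1}:=\sigma(\sigma_m)$. By (b) and induction, $\E^\Prob[Y_{\sigma_m}]\le Y_t(\omega)$ for all $\Prob\in\mcP(t,\omega,\vecv)$.

The times $\sigma_m$ increase and never pass $\tau^*$. If their limit $\sigma_\infty$ is less than $T$, then $Y_{\sigma_{m+1}}\ge\min_{[\sigma_m,\sigma_{m+1}]}M$ for all $m$, and so $Y_{\sigma_\infty}\ge M_{\sigma_\infty}$. Thus $\sigma_\infty=\tau^*$ on every path, and dominated convergence under each $\Prob$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
Use \eqref{eq:VW} with $t=0$, $\vecv=\emptyset$ and $u=u^*$. The definition of $u^*$ gives $W_j=V_{j+1}$. Let $\Prob\in\mcP(u^*)$. By (d), it equals an element of $\mcP([u^*]_j)$ on $\mcF_{\tau^*_{j+1}}$. Conditioning that element on $\mcF_{\tau^*_j}$ and using (b), \eqref{eq:local} and Lemma~\ref{lem:contact}, we get $\E^\Prob[W_j]\le\E^\Prob[V_j]$. Hence $\E^\Prob[V_j]\le Y^\emptyset_0$ for all $j$. Since $V_j\ge-C_0$ and $V_j\to J(u^*)$, Fatou's lemma gives $\E^\Prob[J(u^*)]\le Y^\emptyset_0$. This proves the first claim.

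Adding two consecutive inequalities \eqref{eq:sub} shows that $K_{n+1}\subset K_n$. Under the compactness hypothesis, the sets $\mcG_n(t,\omega,\vecv)$ are thus decreasing, compact and non-empty. So their intersection $\mcG_\infty(t,\omega,\vecv)$ is non-empty. It is defined by the closed set $\bigcap_nK_n$, and its members satisfy \eqref{eq:good} with no error term. The proofs of Lemma~\ref{lem:strategy} and Theorem~\ref{thm:value} therefore apply with all $n_k=\infty$ and $\eps=0$. They give $S^*\in\mcP^S$ with
\[
Y^\emptyset_0\le\inf_{u\in\mcU}\E^{S^*(u)}[J(u)]\le\E^{S^*(u^*)}[J(u^*)]\le\mcE^{u^*}_0[J(u^*)]=Y^\emptyset_0,
\]
which is \eqref{eq:saddle}.
\end{proof}

\end{document}
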